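\documentclass[journal, onecolumn, 11pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{\huge Sharp Higher-Order Couplings for Discrete-Time Martingales
with Bounded Jumps and Constant Conditional Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider two real-valued martingales with bounded, or conditionally sub-Gaussian, jumps whose first $m\ge2$ conditional moments are equal to the same constants. We construct one coupling under which the $k$-fold partial sums of their jumps differ by $O((\ln n)^k)$ up to time $n$ whenever $2k\le m$. If $2k<m$, the error at a fixed time does not grow at all. For conditionally symmetric martingales, each further even moment therefore allows one further summation at bounded error. The mean-square error of this coupling has the optimal order for every $k$ when the next conditional moments are different constants. A second coupling and a converse lead to a classification. Two sub-Gaussian i.i.d. sequences with zero mean and exactly $m\ge2$ common initial moments can be coupled to differ by the $k$-th difference of a stationary $L^p$ sequence, $0<p<\infty$, if and only if $(2k-1)\min\{p,1\}<m-1$.
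\end{abstract}

\section{Introduction and Main Results}

Strong approximation theorems couple a random walk or a martingale with a Brownian motion so that the two paths stay close (see Strassen (1967), Koml\'os, Major and Tusn\'ady (1975, 1976), Chatterjee (2012) and, for dependent sequences, Berkes, Liu and Wu (2014) and Cuny et al. (2018)). The approximating process in these theorems is determined by two moments. Tail bounds, in contrast, are known to profit from more. Theorem~3 of Sason (2013) bounds the tail of a conditionally symmetric martingale with bounded jumps through its conditional moments of orders $2,4,6,\ldots$ (see also Bentkus and Ju\v{s}kevi\v{c}ius (2008)). This raises the question of how much of the whole trajectory is determined by finitely many conditional moments. We answer it for the following class.

\begin{definition}
Let $m\ge2$, $d>0$ and $\mu=(\mu_1,\ldots,\mu_m)\in\R^m$, with $\mu_1=0$ and $\mu_2>0$. A real-valued martingale $\{X_n,\F_n\}_{n\ge0}$ with $X_0=0$ and jumps $\xi_n\triangleq X_n-X_{n-1}$ is {\em of type $(\mu,d)$} if, a.s. for every $n\in\N$,
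\begin{equation}
\E[\xi_n^l\,|\,\F_{n-1}]=\mu_l\quad(1\le l\le m),\qquad
\E[\exp(\xi_n^2/d^2)\,|\,\F_{n-1}]\le e. \label{eq:type}
\end{equation}
\end{definition}

The second condition holds if $|\xi_n|\le d$, and it also admits Gaussian jumps. Subject to \eqref{eq:type}, the conditional law of $\xi_n$ may depend on the past in any way.

For a sequence $x$, write $(\nabla x)_n\triangleq x_n-x_{n-1}$ and $(\Sigma x)_n\triangleq\sum_{j\le n}x_j$, where one-sided sequences are extended to $\Z$ by zeros. A {\em coupling} of two martingales with jumps $\xi$ and $\xi'$ is a joint law of these sequences with the given marginals. Its {\em error of order $k$} is
\[
H^{(k)}_n\triangleq\bigl(\Sigma^k(\xi-\xi')\bigr)_n=\sum_{j=1}^n\binom{n-j+k-1}{k-1}(\xi_j-\xi_j').
\]
Thus $H_n^{(1)}=X_n-X'_n$, and $H_n^{(2)}$ is the signed area between the two paths. Each of the two sums compared by $H^{(k)}_n$ is of order $n^{k-1/2}$. By summation by parts, $H^{(k)}$ controls simultaneously the errors of all weighted sums with smooth weights.

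Matching more moments is known to improve the coupling of one sum with a Gaussian variable or vector, under suitable conditions; see Bobkov (2018) and Cattaneo, Masini and Underwood (2026). Recent Wasserstein bounds for the terminal value of a martingale are due to Fang, Koike and Su (2026). Here one coupling has to serve all times and all scales, and neither process need be Gaussian. Our subject is the range $k\ge2$, in which we know of no earlier sharp result, even for i.i.d. jumps.

\subsection{Main Results}

Theorems~\ref{th:main} and~\ref{th:tight} provide two different couplings. Theorem~\ref{th:converse} is a converse to the first, and Theorem~\ref{th:class} is a classification that needs both. Theorem~\ref{th:kmt} is classical and is quoted only for comparison. Let
\[
r_k(n)\triangleq\begin{cases}1,&2k<m,\\ \ln n,&2k=m,\\ n^{2k-m},&2k>m.\end{cases}
\]

\begin{theorem}\label{th:main}
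Any two martingales of type $(\mu,d)$ admit a single coupling under which the following hold for all $k\in\N$, $n\ge2$ and $x\ge1$, with $C$ depending only on $\mu$, $d$ and $k$.
\begin{itemize}
\item[(a)] If $2k<m$, then $\pr\bigl(|H_n^{(k)}|>Cx^k\bigr)\le e^{-x}$.
\item[(b)] If $2k\le m$, then $\pr\bigl(\max_{j\le n}|H_j^{(k)}|>C(\ln n+x)^k\bigr)\le e^{-x}$.
\item[(c)] If $2k>m$, then $\pr\bigl(\max_{j\le n}|H_j^{(k)}|>Cx^{m/2}n^{k-m/2}\bigr)\le e^{-x}$.
\item[(d)] In all cases, $\frac1n\sum_{j=1}^n\E\bigl[(H_j^{(k)})^2\bigr]\le C\,r_k(n)$.
\end{itemize}
\end{theorem}

A martingale is {\em conditionally symmetric} if the conditional law of each jump is symmetric about zero. Its odd conditional moments vanish, so the next statement is the case $m=2k+1$.

\begin{corollary}\label{co:sym}
Let two conditionally symmetric martingales have jumps bounded by $d$, and let their conditional moments of orders $2,4,\ldots,2k$ be equal to the same positive constants. Then they can be coupled so that the bounds in (a) and (b) hold for $H^{(k)}$.
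\end{corollary}

The classical counterpart of Theorem~\ref{th:main} is due to Koml\'os, Major and Tusn\'ady (1975, 1976).

\begin{theorem}\label{th:kmt}
An i.i.d. sequence with zero mean and a finite moment generating function near zero can be coupled with an i.i.d. Gaussian sequence of the same mean and variance so that $\max_{j\le n}|H_j^{(1)}|=O(\ln n)$ a.s.
\end{theorem}

\begin{remark}
For $k=1$, Theorem~\ref{th:main}(b) is a martingale form of Theorem~\ref{th:kmt}, under a stronger tail assumption. For $k\ge2$, summing the bound in Theorem~\ref{th:kmt} gives $O(n^{k-1}\ln n)$ in place of $O((\ln n)^k)$. In general, no improved Gaussian approximation can close this gap, since the two martingales may be much closer to each other than either is to a Gaussian walk (see Example~\ref{ex:one}).
\end{remark}

\begin{theorem}\label{th:converse}
Consider two martingales of type $(\mu,d)$, and let $k\in\N$. In each of the following cases there is $c>0$ such that the conclusion holds for every coupling.
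\begin{itemize}
\item[(a)] If the conditional moments of order $m+1$ are constants $\mu_{m+1}\ne\mu'_{m+1}$, then $\frac1n\sum_{j=1}^n\E[(H_j^{(k)})^2]\ge c\,r_k(n)$ for all $n\ge2(k+1)$.
\item[(b)] If both sequences of jumps are i.i.d., with different laws, then $\pr\bigl(\max_{j\le n}|H_j^{(k)}|\ge c(\ln n)^k\bigr)\to1$.
\end{itemize}
\end{theorem}

Part (a) shows that the equalities in \eqref{eq:type} cannot be relaxed to the upper bounds that suffice for tail estimates. It also shows that the mean-square error must grow when $2k\ge m$. Nevertheless, the growth can be confined to rare events.

\begin{theorem}\label{th:tight}
For every $k\in\N$, any two martingales of type $(\mu,d)$ admit a coupling, depending on $k$, such that $\sup_n\E|H_n^{(k)}|^p<\infty$ for every $p\in(0,1]$ with $(2k-1)p<m-1$. In particular, two moments suffice to make the error of any prescribed order tight.
\end{theorem}

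For i.i.d. jumps, the two couplings together exhaust the possibilities.

\begin{theorem}\label{th:class}
Let $\pi\ne\pi'$ be sub-Gaussian laws on $\R$ with zero mean and equal variances. Let $m\ge2$ be the largest integer such that their first $m$ moments agree, and let $k\in\N$ and $0<p<\infty$. There exists a stationary sequence $\{(\xi_n,\xi_n',h_n)\}_{n\in\Z}$ such that $\xi$ is i.i.d. with law $\pi$, $\xi'$ is i.i.d. with law $\pi'$, and
\[
\xi-\xi'=\nabla^kh,\qquad \E|h_0|^p<\infty,
\]
if and only if
\begin{equation}
(2k-1)\min\{p,1\}<m-1.\label{eq:threshold}
\end{equation}
\end{theorem}

The relation $\xi-\xi'=\nabla^kh$ is that of a $k$-th order sigma-delta quantizer with state $h$ (see Daubechies and DeVore (2003)), although no causality is required here. Theorem~\ref{th:class} gives the number of levels needed when the output has to be i.i.d.

\begin{corollary}\label{co:quant}
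Let $k,L\in\N$ and $1\le p<\infty$. There exists a stationary sequence $(\xi,\xi',h)$ with $\xi$ i.i.d. standard Gaussian, $\xi'$ i.i.d. with at most $L$ values, $\xi-\xi'=\nabla^kh$ and $\E|h_0|^p<\infty$, if and only if $L\ge k+1$.
\end{corollary}

\subsection{Construction of Martingales with Constant Conditional Moments}

\begin{example}\label{ex:one}
Let $\pi_1$ put mass $\frac12$ at $0$ and mass $\frac14$ at each of $\pm\sqrt2$. Let $\pi_2$ put mass $\frac25$ at each of $\pm1/\sqrt2$ and mass $\frac1{10}$ at each of $\pm\sqrt3$. The first five moments of both laws are $0,1,0,2,0$. At each step, choose one of these laws by an arbitrary rule that looks at the past, and draw the next jump from it. By Corollary~\ref{co:sym}, any two such martingales can be coupled so that the signed area between their paths is bounded in every $L^p$, $p<\infty$. By Theorem~\ref{th:converse}(a) with $m=3$, the signed area between either of them and a standard Gaussian walk has root mean square at least $c\sqrt n$ over $[1,n]$, under every coupling.
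\end{example}

\begin{example}
The law with mass $\gamma/2$ at each of $\pm d$ and mass $1-\gamma$ at zero is extremal for Theorem~1 of Sason (2013). Compare its random walk with the Gaussian walk of variance $\gamma d^2$. If $\gamma=\frac13$, then five moments agree, and the area between the paths can be kept bounded in every $L^p$, $p<\infty$. For every other $\gamma\in(0,1]$, including the simple random walk, exactly three moments agree. The optimal root mean square area is then of order $\sqrt n$, while a stationary version of the area exists in $L^p$ if and only if $p<\frac23$.
\end{example}

\section{Proofs}

The proofs use several known devices. Jumps are replaced one at a time, as in Lindeberg's method (see Bolthausen (1982) for martingales), but each replacement is realized as a coupling of infinite sequences. The intermediate law has a Gaussian component and matching moments, as in random matrix theory (see Tao and Vu (2011)). Lemma~\ref{le:sync} rests on the innovation process of filtering theory; a closely related embedding was used for central limit theorems by Eldan, Mikulincer and Zhai (2020). Theorem~\ref{th:tight} uses the maximal coupling of Griffeath (1975) and Pitman (1976). The proof of Theorem~\ref{th:converse}(b) adapts the argument of B\'artfai (1966) and Erd\H{o}s and R\'enyi (1970).

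Throughout, $c$ and $C$ are positive constants that may change from line to line. They do not depend on times, on scales, or on a moment exponent $p\ge1$. By the tower property, we may assume that $\F_n=\sigma(\xi_1,\ldots,\xi_n)$.

\subsection{Proof of Theorem~\ref{th:main}}

We couple each martingale with the same i.i.d. sequence, whose law is chosen as follows.

\begin{lemma}\label{le:ref}
Suppose that more than one law has the moments $\mu_1,\ldots,\mu_m$. Then there are $\varepsilon>0$ and a finitely supported law $\nu_0$ such that $\nu\triangleq\nu_0*N(0,\varepsilon^2)$ has these moments.
\end{lemma}
\begin{IEEEproof}
The point $\mu$ lies in the closure of the convex hull $\mathcal C$ of $\{(z,\ldots,z^m):z\in\R\}$. If it were not interior to $\mathcal C$, a supporting hyperplane would give a nonzero polynomial $P\ge0$, of degree at most $m$, with zero mean under every law with these moments. All such laws would be supported on the zeros of $P$, and they would coincide by the invertibility of a Vandermonde matrix. Hence $\mu$ is interior.

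Let $\zeta$ have the given moments, and let $G,G'$ be standard Gaussian, the three being independent. For small $\varepsilon>0$, the real vector $(\E(\zeta+\mathrm i\varepsilon G)^l)_{l\le m}$ is in $\mathcal C$, so it is the moment vector of a finitely supported law $\nu_0$. Since $\E(G'+\mathrm iG)^l=0$ for $l\ge1$, the law $\nu$ has the moments $\mu$.
\end{IEEEproof}

If only one law has the moments $\mu$, both sequences of jumps are i.i.d. with this law, and we take $\xi=\xi'$. Otherwise we fix $\nu$ and rescale so that $\varepsilon=1$. Call a law $\pi$ {\em admissible} if it has the moments $\mu$ and $\int e^{z^2/d^2}\pi(dz)\le e$. The conditional law $\pi_j$ of $\xi_j$ given $\F_{j-1}$ is a.s. admissible. All constants below are uniform over admissible laws.

\vspace*{0.1cm}
{\em Spreading a jump over the future.} Fix $K\in\N$. Let $\phi_0$ be the indicator of $\{0\}$. For $i\ge1$, there is a sequence $\phi_i$ supported on $I_i\triangleq[K2^i,K2^{i+1})\cap\Z$ such that
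\begin{equation}
|\phi_i|\le C2^{-i},\qquad \sum_a\phi_i(a)P(a)=P(0)\quad\text{for all polynomials $P$ of degree less than $K$}.\label{eq:phi}
\end{equation}
Indeed, each residue class modulo $2^i$ has $K$ points in $I_i$. Lagrange interpolation expresses $P(0)$ through the values at these points, with weights bounded by $(2K)^K$, and we average over the $2^i$ classes. Since $\sum_a\phi_i(a)=1$, the numbers
\[
w_i\triangleq\Bigl(\sum_a\phi_i(a)^2\Bigr)^{-1},\qquad v_i\triangleq w_1+\cdots+w_i\qquad(i\ge1)
\]
lie between $c2^i$ and $C2^i$. Put $v_0\triangleq0$.

For $i\ge0$ and $0\le k\le K$, let $\psi_i^{(k)}\triangleq\Sigma^k(\phi_i-\phi_{i+1})$. The sequence $\phi_i-\phi_{i+1}$ annihilates polynomials of degree less than $K$. Therefore
\begin{equation}
|\psi_i^{(k)}|\le C2^{i(k-1)},\qquad \operatorname{supp}\psi_i^{(k)}\subseteq[2^i-1,K2^{i+2}).\label{eq:psi}
\end{equation}

A {\em $\pi$-chain} is a sequence $\{Y_i\}_{i\ge0}$ in which $Y_0\sim\pi$ and $Y_i-Y_{i-1}\sim N(0,w_i)$, $i\ge1$, are independent. A {\em rule} is a measurable map that, for each admissible $\pi$, produces a $\nu$-chain $Y'$ from $\pi$, a $\pi$-chain $Y$, and independent auxiliary randomness. Write $c_i\triangleq Y_i-Y_i'$.

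\begin{lemma}\label{le:replace}
Fix a rule, a martingale of type $(\mu,d)$, and $N\in\N$. On an extension of the probability space there are an i.i.d. sequence $\eta$ with law $\nu$ and random variables $c_{j,i}$ such that, for $n\le N$ and $1\le k\le K$,
\begin{equation}
\bigl(\Sigma^k(\xi-\eta)\bigr)_n=\sum_{i\ge0:\,2^i\le n}\;\sum_{j=1}^nc_{j,i}\,\psi_i^{(k)}(n-j).\label{eq:rep}
\end{equation}
Given $\F_{j-1}$, the sequence $\{c_{j,i}\}_{i\ge0}$ is distributed as $\{c_i\}$ under the rule with $\pi=\pi_j$.
\end{lemma}
\begin{IEEEproof}
For $j=N,N-1,\ldots,0$, we construct an array $\{(\alpha_a,\beta_a^{(j)})\}_{a>j}$ of i.i.d. pairs with law $\nu_0\otimes N(0,1)$ that is independent of $\F_j$. For $j=N$, take an array independent of the martingale. Given the array for some $j\ge1$, put
\[
u_i\triangleq w_i\sum_a\phi_i(a)\beta^{(j)}_{j+a}\quad(i\ge1),\qquad
\beta_a^\perp\triangleq\beta_a^{(j)}-\sum_{i\ge1}u_i\phi_i(a-j)\quad(a>j).
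\]
The $\phi_i$ have disjoint supports, so this is an orthogonal decomposition of Gaussian white noise. Hence the variables $u_i\sim N(0,w_i)$, the pair $(\alpha,\beta^\perp)$ and $\F_j$ are mutually independent. Consequently, given $\F_{j-1}$ and $(\alpha,\beta^\perp)$, the sequence $Y_i\triangleq\xi_j+u_1+\cdots+u_i$ is a $\pi_j$-chain.

Apply the rule with fresh auxiliary randomness, and let $c_{j,i}\triangleq Y_i-Y'_i$. The conditional law of $Y'$ is always that of a $\nu$-chain. Thus $Y'$, $(\alpha,\beta^\perp)$ and $\F_{j-1}$ are mutually independent. Define
\[
\beta_a^{(j-1)}\triangleq\beta_a^\perp+\sum_{i\ge1}(Y_i'-Y'_{i-1})\phi_i(a-j)\qquad(a>j).
\]
Using further fresh randomness, draw $(\alpha_j,\beta_j^{(j-1)})$ from $\nu_0\otimes N(0,1)$ conditioned to have sum $Y_0'$. The new array has the required law and is independent of $\F_{j-1}$. We record that
\begin{equation}
\beta_a^{(j)}-\beta_a^{(j-1)}=\sum_{i\ge1}(c_{j,i}-c_{j,i-1})\phi_i(a-j)\qquad(a>j).\label{eq:beta}
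\end{equation}

Let $x^{(j)}_a$ be $\xi_a$ for $a\le j$ and $\alpha_a+\beta_a^{(j)}$ for $a>j$. Then $\eta\triangleq x^{(0)}$ is i.i.d. with law $\nu$. By \eqref{eq:beta} and the equality $x_j^{(j)}-x_j^{(j-1)}=c_{j,0}$,
\[
x_a^{(j)}-x_a^{(j-1)}=\sum_{i\ge0}c_{j,i}\,(\phi_i-\phi_{i+1})(a-j),
\]
where at most two terms are nonzero. Summing over $j$, applying $\Sigma^k$ and using \eqref{eq:psi} gives \eqref{eq:rep}.
\end{IEEEproof}

The next lemma supplies the rule for Theorem~\ref{th:main}. Its auxiliary randomness consists of independent standard Brownian bridges $B_1^\circ,B_2^\circ,\ldots$ on $[0,1]$. Let
\[
Z_0\triangleq1+|Y_0|,\qquad Z_s\triangleq1+\frac{|Y_s-Y_{s-1}|}{\sqrt{w_s}}+\sup|B_s^\circ|\quad(s\ge1).
\]

\begin{lemma}\label{le:sync}
There is a rule such that
\begin{align}
\|c_i\|_p&\le C\min\bigl\{(p2^{-i})^{1/2},(p2^{-i})^{m/2}\bigr\}&&(i\ge0,\ p\ge1),\label{eq:cp}\\
|c_i|&\le C2^{-im/2}\sum_{s\ge0}2^{-|s-i|/2}Z_s^m&&(i\ge1).\label{eq:cpath}
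\end{align}
\end{lemma}
\begin{IEEEproof}
Interpolating with the bridges on the intervals $[v_{s-1},v_s]$, write $Y_i=Y_0+B(v_i)$, where $B$ is a Brownian motion independent of $Y_0$. Put $V_t\triangleq t(Y_0+B(1/t))$ and $V_0\triangleq0$. By time inversion, $V_t-tY_0$ is a Brownian motion independent of $Y_0$. Define
\[
\Phi_\pi(t,y)\triangleq\int e^{yz-tz^2/2}\,\pi(dz),\qquad D_\pi\triangleq\partial_y\ln\Phi_\pi.
\]
Bayes' formula gives $\E[Y_0\,|\,V_s,\,s\le t]=D_\pi(t,V_t)$. Hence the innovation process
\[
W_t\triangleq V_t-\int_0^tD_\pi(s,V_s)\,ds
\]
is a continuous martingale in the filtration of $V$, with quadratic variation $t$. It is therefore a Brownian motion.

The derivative $\partial_yD_\nu(t,y)$ is the variance of $\nu$ tilted by $e^{yz-tz^2/2}$. This tilted law is a mixture of the laws $N(\frac{\alpha+y}{1+t},\frac1{1+t})$ over the atoms $\alpha$ of $\nu_0$, so $0\le\partial_yD_\nu\le C$. Thus the equation
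\[
V'_t=W_t+\int_0^tD_\nu(s,V_s')\,ds
\]
has a unique solution, which is a measurable function of $W$. The process $V$ built from a $\nu$-chain solves this equation with its own innovation process, so it has the same law as $V'$. It follows that
\[
Y_0'\triangleq\lim_{t\to\infty}V'_t/t,\qquad Y_i'\triangleq v_iV'_{1/v_i}\quad(i\ge1)
\]
is a $\nu$-chain. This defines the rule.

We claim that, for $0\le t\le1/v_1$ and $\rho\triangleq\sqrt t+|y|$,
\begin{equation}
|D_\pi(t,y)-D_\nu(t,y)|\le C\min\{\rho,\rho^m\}.\label{eq:drift}
\end{equation}
For both laws, Jensen's inequality and the sub-Gaussian bound give $-C\le\ln\Phi\le C(1+y^2)$. Since $\ln\Phi$ is convex in $y$, difference quotients with step $\pm(1+|y|)$ give $|D|\le C(1+|y|)$. This proves \eqref{eq:drift} for $\rho\ge1$.

For $\rho\le1$, expand $s\mapsto\exp(syz-s^2tz^2/2)$ at $s=0$ up to degree $m-1$, and evaluate at $s=1$. The Taylor polynomial has degree at most $m-1$ in $z$, and the remainder is at most $C\rho^m(1+|z|)^{2m}e^{|z|}$ in absolute value. Integrate this expansion, and its product with $z$, against $\pi-\nu$. As $m$ moments agree, both $\Phi_\pi-\Phi_\nu$ and $\partial_y\Phi_\pi-\partial_y\Phi_\nu$ are $O(\rho^m)$. Together with $\Phi\ge c$ and $|D|\le C$, this proves \eqref{eq:drift}.

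Let $\rho_t\triangleq\sqrt t+|V_t|$. Gronwall's inequality on $[0,1/v_1]$ and \eqref{eq:drift} yield, for $i\ge1$,
\begin{equation}
|c_i|=v_i\,|V_{1/v_i}-V'_{1/v_i}|\le Cv_i\int_0^{1/v_i}\min\{\rho_t,\rho_t^m\}\,dt.\label{eq:gron}
\end{equation}
Since $\|\rho_t\|_q\le C\sqrt{qt}$ for $q\ge1$ and $t\le1/v_1$, inequality \eqref{eq:cp} follows for $i\ge1$. For $i=0$ it holds because $\pi$ and $\nu$ are sub-Gaussian.

Finally, if $1/t\in[v_r,v_{r+1}]$ with $r\ge1$, then $\rho_t\le C2^{-r/2}\sum_{s\le r+1}2^{(s-r)/2}Z_s$. By Jensen's inequality and \eqref{eq:gron},
\[
|c_i|\le C\sum_{r\ge i}2^{i-r}\,2^{-rm/2}\sum_{s\le r+1}2^{(s-r)/2}Z_s^m.
\]
Summing first over $r\ge\max\{i,s-1\}$ gives \eqref{eq:cpath}.
\end{IEEEproof}

We now take $K\triangleq\lfloor m/2\rfloor+1$ and use this rule in Lemma~\ref{le:replace}. Let $E_n^{(k)}$ denote the sum in \eqref{eq:rep}, where $n\le N$.

\vspace*{0.1cm}
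{\em The case $2k<m$.} By \eqref{eq:psi}, \eqref{eq:cp} and Minkowski's inequality, for $p\ge1$,
\begin{equation}
\|E_n^{(k)}\|_p\le C\sum_{2^i\le p}2^{ik}(p2^{-i})^{1/2}+C\sum_{2^i>p}2^{ik}(p2^{-i})^{m/2}\le Cp^k.\label{eq:sub}
\end{equation}

{\em The case $k=K$.} For $p\ge4$, H\"older's inequality and \eqref{eq:psi} give
\[
\max_{a\le n}|E_a^{(K)}|\le C\sum_{2^i\le n}2^{i(K-1/p)}\Bigl(\sum_{j\le n}|c_{j,i}|^p\Bigr)^{1/p}.
\]
Since $K-m/2-1/p\ge1/4$, it follows from \eqref{eq:cp} that
\begin{equation}
\Bigl\|\max_{a\le n}|E_a^{(K)}|\Bigr\|_p\le Cp^{m/2}n^{1/p}\sum_{2^i\le n}2^{i(K-m/2-1/p)}\le Cp^{m/2}n^{K-m/2}.\label{eq:super}
\end{equation}

{\em The case $2k=m$: mean square.} Here $K=k+1$. Let a hat denote the Fourier transform on $\Z$, and let $\tau\triangleq|1-e^{\mathrm i\omega}|$. The identities $\nabla\psi_i^{(k+1)}=\psi_i^{(k)}$ and $\nabla^k\psi_i^{(k)}=\psi_i^{(0)}$, together with \eqref{eq:psi}, give
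\[
2^{-ik}|\hat\psi_i^{(k)}(\omega)|\le C\min\{2^i\tau,(2^i\tau)^{-k}\}.
\]
The squares of these bounds have a sum over $i$ that is bounded uniformly in $\omega$. By Plancherel's theorem, the Cauchy--Schwarz inequality and \eqref{eq:cp},
\begin{equation}
\sum_{a\le n}\E\bigl[(E_a^{(k)})^2\bigr]\le C\sum_{2^i\le n}2^{2ik}\sum_{j\le n}\E[c_{j,i}^2]\le Cn\ln(2n).\label{eq:critL2}
\end{equation}

{\em The case $2k=m$: high moments.} We show that
\begin{equation}
\|E_n^{(k)}\|_p\le C\bigl(\ln(2n)+p^k\bigr),\qquad p\ge1.\label{eq:crit}
\end{equation}
This requires approximate independence between scales. Let $Z_{j,s}$ be the variable $Z_s$ at step $j$. We first claim that, for every finite set $J$ of integers $s$ with $2^s>p$, and all deterministic $j_s\in\{1,\ldots,N\}$,
\begin{equation}
\Bigl\|\sum_{s\in J}Z_{j_s,s}^m\Bigr\|_p\le C\bigl(|J|+p^{m/2}\bigr).\label{eq:scales}
\end{equation}
The normalized increment in $Z_{j,s}$ is $G_{j,s}\triangleq\sqrt{w_s}\sum_a\phi_s(a)\beta^{(j)}_{j+a}$. Define $\bar G_{j,s}$ in the same way with $\beta^{(0)}$ in place of $\beta^{(j)}$. For $a\in I_s$, equation \eqref{eq:beta} gives
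\[
\beta_{j+a}^{(j)}-\beta_{j+a}^{(0)}=\sum_{r\ge s}\sum_{j'=1}^j(c_{j',r}-c_{j',r-1})\,\phi_r(j+a-j'),
\]
where smaller $r$ are absent because $j+a-j'\ge a$. By \eqref{eq:phi} and \eqref{eq:cp},
\[
\|G_{j,s}-\bar G_{j,s}\|_{mp}\le C2^{s/2}(p2^{-s})^{m/2}=C\sqrt p\,(p2^{-s})^{(m-1)/2}.
\]
The $m$-th powers of these bounds have sum at most $Cp^{m/2}$ over $s\in J$.

The vector $(\bar G_{j_s,s})_{s\in J}$ is centered Gaussian. By \eqref{eq:phi}, its covariances are at most $C2^{-|s-s'|/2}$ in absolute value, so its covariance matrix has norm at most $C$. Recall the Gaussian concentration inequality: if $S\ge0$ is the supremum of a centered Gaussian process with variances at most $\sigma^2$, then $\|S\|_q\le\E S+C\sigma\sqrt q$. Since $m\ge2$, this applies with $\sigma\le C$ to $S=(\sum_{s\in J}|\bar G_{j_s,s}|^m)^{1/m}$. It gives $\|S^m\|_p\le C(|J|+p^{m/2})$. The same argument applies to the suprema of the bridges, which are independent. This proves \eqref{eq:scales}.

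The scales $2^i\le p$ contribute at most $Cp^k$ to $\|E_n^{(k)}\|_p$, as in \eqref{eq:sub}. For each remaining scale, \eqref{eq:psi} gives a probability vector $\lambda_i$ on $\{1,\ldots,n\}$ such that $2^{-ik}|\psi_i^{(k)}(n-j)|\le C\lambda_i(j)$. By \eqref{eq:cpath}, the rest of \eqref{eq:rep} is at most
\[
C\sum_{t\in\Z}2^{-|t|/2}\sum_{i:\,p<2^i\le n}\;\sum_j\lambda_i(j)Z_{j,i+t}^m
\]
in absolute value, with $Z_{j,s}\triangleq0$ for $s<0$. For fixed $t$, the double sum is the average of $\sum_iZ^m_{j_i,i+t}$ over $(j_i)$ under the product of the $\lambda_i$. At most $|t|$ indices satisfy $2^{i+t}\le p$, and each of these terms has $L^p$ norm at most $Cp^{m/2}$. Applying \eqref{eq:scales} to the other terms, and using Minkowski's inequality, bounds the $L^p$ norm of the double sum by $C(\ln(2n)+(1+|t|)p^k)$. Summation over $t$ proves \eqref{eq:crit}.

\vspace*{0.1cm}
{\em Conclusion.} Couple each of the two martingales with $\eta$, and make them conditionally independent given $\eta$. By the triangle inequality, \eqref{eq:sub}--\eqref{eq:crit} hold for $H^{(k)}$ up to time $N$, with constants independent of $N$. These couplings have fixed marginals on $\R^\N$, so a subsequence converges weakly as $N\to\infty$. Each estimate bounds the expectation of a nonnegative continuous function of finitely many coordinates. It therefore holds for the limit coupling, for all $n$.

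We now use $\pr(|Z|>e\|Z\|_p)\le e^{-p}$. Part (a) follows from \eqref{eq:sub} with $p=x$. Part (b) follows from \eqref{eq:sub} and \eqref{eq:crit} with $p=\ln n+x$ and a union bound. Part (c) follows from \eqref{eq:super} with $p=4x$, since $\max_{j\le n}|H_j^{(k)}|\le n^{k-K}\max_{j\le n}|H_j^{(K)}|$ for $k\ge K$. Part (d) follows from (a), (c) and \eqref{eq:critL2}. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:converse}}

{\em Part (a).} Let $f_\ell$ be the $(k+1)$-fold convolution of the uniform law on $\{0,\ldots,\ell-1\}$. Then $0\le f_\ell\le1/\ell$, and $\sum_jf_\ell(j)^{m+1}\ge((k+1)\ell)^{-m}$ by H\"older's inequality. For $a\ge(k+1)\ell$, put $U_{\ell,a}\triangleq(f_\ell*\xi)_a$ and $U'_{\ell,a}\triangleq(f_\ell*\xi')_a$. Successive conditioning shows that the mixed moments of the jumps, up to total degree $m+1$, are those of independent variables. Hence
\[
\bigl|\E[U_{\ell,a}^{m+1}]-\E[(U'_{\ell,a})^{m+1}]\bigr|=|\mu_{m+1}-\mu'_{m+1}|\sum_jf_\ell(j)^{m+1}\ge c\ell^{-m}.
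\]
By Burkholder's inequality, both variables have $L^{2m}$ norm at most $C\ell^{-1/2}$. The left-hand side is therefore at most $C\ell^{-m/2}\|U_{\ell,a}-U'_{\ell,a}\|_2$, so
\begin{equation}
\E\bigl[(U_{\ell,a}-U'_{\ell,a})^2\bigr]\ge c\ell^{-m}.\label{eq:window}
\end{equation}
For $a\le n$, the difference $U_{\ell,a}-U'_{\ell,a}=((\nabla^kf_\ell)*H^{(k)})_a$ involves only $H_1^{(k)},\ldots,H_n^{(k)}$. With $\tau$ as above, $(\ell\tau)^k|\hat f_\ell|\le\min\{(\ell\tau)^k,2^{k+1}/(\ell\tau)\}$. Plancherel's theorem thus gives
\[
\sum_{\ell\in\{1,2,4,\ldots\}}\ell^{2k}\sum_{(k+1)\ell\le a\le n}(U_{\ell,a}-U'_{\ell,a})^2\le C\sum_{j\le n}(H_j^{(k)})^2.
\]
By \eqref{eq:window}, every dyadic $\ell\le n/(2k+2)$ contributes at least $cn\ell^{2k-m}$ to the expectation of the left-hand side. These contributions add up to at least $cn\,r_k(n)$.

\vspace*{0.1cm}
{\em Part (b).} Fix a smooth function $g\ge0$, not identically zero, with compact support in $(0,1)$. For large $\ell$ and every sequence $h$, summation by parts gives
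\begin{equation}
\sum_{j=1}^\ell g(j/\ell)(\nabla^kh)_j=\sum_{j=1}^\ell b_jh_j,\qquad b_j=(-1)^k\ell^{-k}g^{(k)}(j/\ell)+O(\ell^{-k-1}),\label{eq:parts}
\end{equation}
where the $b_j$ do not depend on $h$. Let $U\triangleq\ell^{-1}\sum_jg(j/\ell)\xi_j$. Then
\[
\frac1\ell\ln\E e^{\lambda\ell U}\longrightarrow\Lambda(\lambda)\triangleq\int_0^1\ln\E e^{\lambda g(x)\xi_1}\,dx,
\]
and $\Lambda$ is finite and differentiable on $\R$. Define $U'$ and $\tilde\Lambda$ from $\xi'$ in the same way. Sub-Gaussian laws are determined by their cumulants, so $\Lambda\ne\tilde\Lambda$. After exchanging the sequences or changing their signs, we may assume that $\Lambda(\lambda)>\tilde\Lambda(\lambda)$ for some $\lambda>0$.

Let $y$ be the derivative of $\Lambda$ at $\lambda$, and choose $\delta,\kappa>0$ with
\[
\lambda y-\Lambda(\lambda)<\kappa<\lambda(y-2\delta)-\tilde\Lambda(\lambda).
\]
The G\"artner--Ellis theorem (Theorem~2.3.6 in Dembo and Zeitouni (1998)) gives $\pr(U>y-\delta)\ge\exp(-\ell[\lambda y-\Lambda(\lambda)+o(1)])$. Chernoff's bound gives $\pr(U'>y-2\delta)\le\exp(-\ell[\lambda(y-2\delta)-\tilde\Lambda(\lambda)+o(1)])$.

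Take $\ell=\lceil(\ln n)/\kappa\rceil$, and form these statistics on $\lfloor n/\ell\rfloor$ disjoint windows in $[1,n]$. With probability tending to one, some window has $U>y-\delta$ and no window has $U'>y-2\delta$. On this event, \eqref{eq:parts} gives $\delta\le C\ell^{-k}\max_{j\le n}|H_j^{(k)}|$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:tight}}

We make the same reduction to $\nu$, and apply Lemma~\ref{le:replace} with $K=k$ and a rule that makes the two chains coalesce. Let $q_v$ be the $N(0,v)$ density. For $i\ge1$, let $f_i\triangleq\pi*q_{v_i}$ and $f_i'\triangleq\nu*q_{v_i}$ be the densities of $Y_i$ and $Y_i'$. Expand $q_v(y-z)$ in $z$ up to degree $m$. For $v\ge v_1$ and $0\le p\le1$, the integral of the absolute remainder against $|y|^p\,dy$ is at most $C(1+|z|)^{m+2}v^{(p-m-1)/2}$. Since $m$ moments agree,
\begin{equation}
\int|y|^p\,|f_i(y)-f_i'(y)|\,dy\le C2^{i(p-m-1)/2}.\label{eq:tv}
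\end{equation}

Define $a_i\triangleq(f_i-f_i')^+$ and $a_i'\triangleq(f_i'-f_i)^+$, and let
\[
e_1\triangleq f_1\wedge f_1',\qquad e_i\triangleq f_i\wedge f_i'-(f_{i-1}\wedge f'_{i-1})*q_{w_i}\ge0\quad(i\ge2).
\]
Then $f_1=a_1+e_1$ and $a_{i-1}*q_{w_i}=a_i+e_i$ for $i\ge2$. Run the $\pi$-chain and, if it has not stopped earlier, stop it at time $i\ge1$ with probability $e_i(Y_i)/(a_i+e_i)(Y_i)$. Let $T$ be the resulting randomized stopping time. By induction, $Y_i$ has subdensity $e_i$ on $\{T=i\}$ and subdensity $a_i$ on $\{T>i\}$. By \eqref{eq:tv} with $p=0$, $T$ is a.s. finite.

Define $T'$ for the $\nu$-chain with $a_i'$ in place of $a_i$. The pairs $(T,Y_T)$ and $(T',Y'_{T'})$ have the same law. Couple the stopped chains so that these pairs are equal, and continue both chains with the same Gaussian increments. The construction is measurable in $\pi$, so sampling $Y'$ from its conditional law given $Y$ defines a rule.

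Let $0<p\le1$. Since $c_i=0$ on $\{T\le i\}$, we have
\[
\E|c_i|^p\le\int|y|^p(a_i+a_i')\,dy\le C2^{i(p-m-1)/2}\qquad(i\ge1),
\]
and clearly $\E|c_0|^p\le C$. By \eqref{eq:psi}, \eqref{eq:rep} and the subadditivity of $x\mapsto x^p$,
\[
\E\bigl|\bigl(\Sigma^k(\xi-\eta)\bigr)_n\bigr|^p\le C\sum_{i\ge0}2^i\,2^{i(k-1)p}\,2^{i(p-m-1)/2}=C\sum_{i\ge0}2^{i[(2k-1)p-(m-1)]/2}.
\]
This is finite when $(2k-1)p<m-1$, and it does not depend on $n$ or $N$. We join the two martingales through $\eta$ and let $N\to\infty$, as in the proof of Theorem~\ref{th:main}. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:class}}

{\em Sufficiency.} Both random walks are of type $(\mu,d)$ for some $d$. Under \eqref{eq:threshold}, there is a coupling with $\sup_n\E|H_n^{(k)}|^p<\infty$. This follows from Theorem~\ref{th:tight} if $p\le1$, and from Theorem~\ref{th:main}(a) if $p>1$. Average the laws of the shifted sequences $\{(\xi_{n+j},\xi'_{n+j},H^{(k)}_{n+j})\}_{n\in\Z}$ over $j=1,\ldots,N$. These averages are tight on $(\R^3)^\Z$. Every limit point is stationary, has the required i.i.d. marginals, satisfies $\xi-\xi'=\nabla^kh$, and inherits the moment bound.

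\vspace*{0.1cm}
{\em Necessity.} Suppose that such a sequence exists although \eqref{eq:threshold} fails. Then $\theta\triangleq(m-1)/(2k-1)$ satisfies $0<\theta\le\min\{p,1\}$, so $\E|h_0|^\theta<\infty$. With $g$ as in \eqref{eq:parts}, let $U\triangleq\ell^{-1/2}\sum_jg(j/\ell)\xi_j$, and define $U'$ from $\xi'$. The cumulants of $\pi$ and $\pi'$ first differ at order $m+1$, by some $\Delta\ne0$. Hence
\[
\ln\E e^{\mathrm iU}-\ln\E e^{\mathrm iU'}=\frac{\mathrm i^{m+1}\Delta}{(m+1)!}\,\ell^{-(m-1)/2}\int_0^1g^{m+1}+O(\ell^{-m/2}).
\]
Both characteristic functions tend to the same nonzero limit. For large $\ell$, therefore,
\begin{equation}
\E\min\{|U-U'|,2\}\ge c\ell^{-(m-1)/2},\qquad\text{where}\quad U-U'=\ell^{-1/2}\sum_{j=1}^\ell b_jh_j.\label{eq:lower}
\end{equation}

Suppose first that $\theta=1$, that is, $m=2k$. Then \eqref{eq:parts} and \eqref{eq:lower} show that $\ell^{-1}\sum_jg^{(k)}(j/\ell)h_j$ is bounded away from zero in $L^1$. But $\int g^{(k)}=0$, so this average tends to zero in $L^1$, by the mean ergodic theorem and a uniform approximation of $g^{(k)}$ by step functions. This is a contradiction.

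Now let $\theta<1$. On $\{1,\ldots,\ell\}$ we have $h=P+R$, where $R_j$ is the $k$-fold sum of $\xi-\xi'$ started at time $1$, and $P$ is a random polynomial of degree less than $k$. For a sufficiently large constant $A$, the sub-Gaussian bound for the two walks shows that
\[
\max_{j\le\ell}|R_j|\le Q\triangleq A\ell^{k-1/2}\sqrt{\ln\ell}
\]
with probability at least $1-\ell^{-m}$. We claim that on this event, for large $\ell$,
\begin{equation}
\Bigl|\sum_{j=1}^\ell b_jh_j\Bigr|\le C\ell^{-k}\sum_{j=1}^\ell\min\{|h_j|,Q\}.\label{eq:robust}
\end{equation}
Let $M$ be the maximum of $|P|$ on the real interval $[1,\ell]$. If $M\le4Q$, then $|h_j|\le5Q$ for all $j\le\ell$, and \eqref{eq:robust} is immediate. If $M>4Q$, Markov's inequality for polynomials bounds the derivative of $P$ on this interval by $2k^2M/(\ell-1)$. Hence $|P|>2Q$, and so $|h_j|>Q$, at $c\ell$ or more of its integers. On the other hand, \eqref{eq:parts} gives $\sum_jb_jP(j)=0$, so the left-hand side of \eqref{eq:robust} equals $|\sum_jb_jR_j|\le C\ell^{1-k}Q$. This proves the claim.

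By \eqref{eq:lower}, \eqref{eq:robust} and stationarity, $\E\min\{|h_0|,Q\}\ge c\ell^{k-m/2}$ for large $\ell$. Let $Q_i$ be the value of $Q$ at $\ell=2^i$. Since $(k-\frac12)(1-\theta)=k-\frac m2$, we obtain, for large $i$,
\[
Q_i^{\theta-1}\,\E\min\{|h_0|,Q_i\}\ge c\,i^{-(1-\theta)/2}.
\]
The right-hand side is not summable. However, $Q_{i+1}\ge\sqrt2\,Q_i$ and $0<\theta<1$ imply that $\sum_{i\ge1}Q_i^{\theta-1}\min\{x,Q_i\}\le Cx^\theta$ for all $x\ge0$. Thus $\E|h_0|^\theta=\infty$, which is a contradiction. \hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{co:quant}}

The Gauss--Hermite quadrature law with $k+1$ atoms has the first $2k+1$ standard Gaussian moments. Theorem~\ref{th:class} therefore gives the required sequence when $L\ge k+1$.

Conversely, suppose that such a sequence exists. The sums $\sum_{j=1}^n(\xi_j-\xi_j')=(\nabla^{k-1}h)_n-(\nabla^{k-1}h)_0$ are tight. By the law of large numbers and the central limit theorem, $\xi'_1$ has mean zero and variance one. Theorem~\ref{th:class} then shows that its first $2k+1$ moments are Gaussian. If $L\le k$, some nonzero polynomial $P$ of degree at most $k$ vanishes at all its values. This gives $0=\E[P(\xi'_1)^2]=\E[P(\xi_1)^2]>0$, which is impossible. \hfill$\blacksquare$

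\section*{References}
{\footnotesize\noindent
B\'artfai, P., 1966. Die Bestimmung der zu einem wiederkehrenden Prozess geh\"orenden Verteilungsfunktion aus den mit Fehlern behafteten Daten einer einzigen Realisation. Studia Sci. Math. Hungar.~1, 161--168.\\
Bentkus, V., Ju\v{s}kevi\v{c}ius, T., 2008. Bounds for tail probabilities of martingales using skewness and kurtosis. Lithuanian Mathematical Journal~48, 30--37.\\
Berkes, I., Liu, W., Wu, W.B., 2014. Koml\'os--Major--Tusn\'ady approximation under dependence. Annals of Probability~42, 794--817.\\
Bobkov, S.G., 2018. Berry--Esseen bounds and Edgeworth expansions in the central limit theorem for transport distances. Probability Theory and Related Fields~170, 229--262.\\
Bolthausen, E., 1982. Exact convergence rates in some martingale central limit theorems. Annals of Probability~10, 672--688.\\
Cattaneo, M.D., Masini, R.P., Underwood, W.G., 2026. Higher-order Yurinskii coupling. arXiv:2611.41795.\\
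Chatterjee, S., 2012. A new approach to strong embeddings. Probability Theory and Related Fields~152, 231--264.\\
Cuny, C., Dedecker, J., Korepanov, A., Merlev\`ede, F., 2018. Rates in almost sure invariance principle for quickly mixing dynamical systems. arXiv:1811.09094.\\
Daubechies, I., DeVore, R., 2003. Approximating a bandlimited function using very coarsely quantized data: a family of stable sigma-delta modulators of arbitrary order. Annals of Mathematics~158, 679--710.\\
Dembo, A., Zeitouni, O., 1998. Large Deviations Techniques and Applications, second ed. Springer.\\
Eldan, R., Mikulincer, D., Zhai, A., 2020. The CLT in high dimensions: quantitative bounds via martingale embedding. Annals of Probability~48, 2494--2524.\\
Erd\H{o}s, P., R\'enyi, A., 1970. On a new law of large numbers. Journal d'Analyse Math\'ematique~23, 103--111.\\
Fang, X., Koike, Y., Su, Z.-Y., 2026. Martingale central limit theorems in $p$-Wasserstein distance. arXiv:2609.11557.\\
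Griffeath, D., 1975. A maximal coupling for Markov chains. Z. Wahrscheinlichkeitstheorie verw. Gebiete~31, 95--106.\\
Koml\'os, J., Major, P., Tusn\'ady, G., 1975, 1976. An approximation of partial sums of independent RV's, and the sample DF, I and II. Z. Wahrscheinlichkeitstheorie verw. Gebiete~32, 111--131, and~34, 33--58.\\
Pitman, J.W., 1976. On coupling of Markov chains. Z. Wahrscheinlichkeitstheorie verw. Gebiete~35, 315--322.\\
Sason, I., 2013. Tightened exponential bounds for discrete time, conditionally symmetric martingales with bounded jumps. Statistics and Probability Letters~83, 1928--1936. arXiv:1201.0533.\\
Strassen, V., 1967. Almost sure behavior of sums of independent random variables and martingales. In: Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability, vol.~2, pp.~315--343.\\
Tao, T., Vu, V., 2011. Random matrices: universality of local eigenvalue statistics. Acta Mathematica~206, 127--204.
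}

\end{document}
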